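\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\vmin}{v_{\min}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{\huge Persistent Estimation on a Fixed Path: \\ The Sharp Approximation Ratio for One Robot \\ in a Reversible Gaussian Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a robot that travels on a given closed path and estimates a changing field with a Kalman--Bucy filter. Its speed is controlled, between positive limits, to minimize the long-run peak of the error covariance. The field is a linear Gaussian system with nondegenerate noise, of any finite dimension and with any spatial correlation. The sensor model is piecewise constant along the path. For reversible fields, which include random walks and separable fields with exponential time correlation, we determine how well this problem can be solved in polynomial time. Let $K$ be the arithmetic mean of the two speed limits divided by their geometric mean. A semidefinite program yields a periodic controller whose cost is within a factor $(1+\epsilon)K$ of the best trajectory on the path, periodic or not. Any constant factor below $K$ is NP-hard to achieve. The factor $K$ is about $1.06$ when the speed limits differ by a factor of two. For stable fields that are not reversible, the same program gives a weaker factor that depends on the irreversibility. For two robots with independently controlled speeds, every constant factor is NP-hard to achieve.
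\end{abstract}

\section{Introduction}

In this paper we ask how fast a sensing robot should move along a closed path in order to keep an accurate estimate of a changing field forever. Moving slowly averages out sensor noise. Moving quickly keeps the measurements fresh. In a correlated field it also allows measurements from different places to be combined before the field has changed. The speed at one place therefore affects the error at every other place, through a matrix Riccati equation.

Smith, Schwager and Rus~\cite{SSR} introduced speed control on a fixed path as a model of persistent monitoring. They noted that planning for the Kalman filter leads to an intractable dynamic program, and that the available myopic and finite horizon methods came with few guarantees. They therefore replaced the error covariance by an \emph{accumulation function}, which rises and falls at constant rates, separately at each point. For that model a linear program gives the best periodic speed profile. This left open what can be guaranteed, over infinite time, for the estimation error itself.

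We answer this question for one robot in a reversible field. With speed limits $\vmin$ and $\vmax$, and assuming $\mathrm{P}\neq\mathrm{NP}$, the threshold for polynomial-time approximation is
\[
K=\frac{\vmin+\vmax}{2\sqrt{\vmin\vmax}}.
\]
It does not depend on the dimension of the field, its correlations, the path, or the sensor noise. For $\vmax/\vmin=1.5$, $2$, $4$ and $10$, its value is about $1.02$, $1.06$, $1.25$ and $1.74$.

\subsection{Contributions}

The linear program of~\cite{SSR} exists because accumulation is linear in the reciprocal speed $1/v$. Our approach starts from a similar fact. The inverse of the Kalman covariance is the minimum of an action, and this action is affine in the \emph{pair} $(v,1/v)$. We relax the problem by allowing a distribution of speeds at each place. We then replace each distribution by one speed that matches the means of $v$ and $1/v$ up to the same factor. The contributions are as follows. Throughout, the field is finite dimensional with positive definite process noise, and the sensor model is piecewise constant.

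\begin{enumerate}
\item For one robot in a reversible field, we compute in polynomial time a controller whose speed depends only on position, and whose peak error is at most $(1+\epsilon)K$ times that of any trajectory on the path (Theorem~\ref{thm:main}). The error may be measured by the largest variance, the largest eigenvalue, or the trace. For other stable fields $K$ is replaced by $(K-\eta)/(1-\eta)$, where $\eta<1$ measures irreversibility, and the running time also depends on $1/(1-\eta)$.

\item For every rational ratio $\vmax/\vmin>1$, we show that every constant factor below $K$ is NP-hard to achieve. This holds already for random walk fields observed through general linear sensors (Theorem~\ref{thm:hard}).

\item In the same setting with two independently controlled robots, we show that every constant factor is NP-hard to achieve (Theorem~\ref{thm:two}).

\item For independent random walks that are measured separately, we show that the accumulation model determines the Kalman cost within a factor of two, for any number of robots (Proposition~\ref{prop:dust}).
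\end{enumerate}

We do not plan the path, and we do not treat time-averaged costs, unstable fields, or acceleration limits.

\subsection{Related Work}

The accumulation model of~\cite{SSR} and its relatives, such as~\cite{CLD}, have been widely studied. Several authors have since returned to the Kalman filter. Lan and Schwager~\cite{LS} search for periodic trajectories in correlated fields by random sampling. Ostertag, Atanasov and Rosing~\cite{OAR} control the speed along a path through separate points of interest. Pinto et al.~\cite{Pinto1} minimize the peak error of independent targets, and find optimal dwell times for a given period when each target is visited once per cycle. Semidefinite programs are used for independent targets in~\cite{Pinto2}, and optimality conditions for the speed of an energy-limited robot are studied in~\cite{GPV}. For discrete-time sensor scheduling, it is known that periodic schedules approach the optimal average cost and that the initial covariance does not matter~\cite{Zhao}. We know of no earlier polynomial-time approximation guarantee for infinite horizon speed control in a general correlated field.

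The closest method is that of Le Ny, Feron and Dahleh~\cite{LFD}. They obtain a semidefinite lower bound by averaging the information matrix over time, and they approach the bound by switching sensors arbitrarily fast. A robot with a speed limit cannot do this. We combine their use of convexity with the averaging over cycles in the appendix of~\cite{SSR}, so that the bound retains the order and duration of the measurements. The rounding step uses the classical minimum energy form of the filter~\cite{Mortensen} and the Kantorovich inequality.

Hardness of approximation is known for selecting static sensors for a Kalman filter~\cite{Ye} and for selecting sensing locations in a Gaussian process~\cite{Jakkala}. Those problems involve a choice of subset, while ours has only continuous timing variables. Our reduction starts from the theorem of Austrin, Guruswami and H{\aa}stad on $(2+\epsilon)$-SAT~\cite{AGH}.

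Section~\ref{sec:problem} defines the problem. Section~\ref{sec:single} develops the controller, and Section~\ref{sec:hard} proves the matching lower bound. Section~\ref{sec:multi} treats several robots, and Section~\ref{sec:concl} lists open problems. Numerical precision is handled in the Appendix.

\section{Problem Formulation and the Action Formula}
\label{sec:problem}

In this section we define estimation tasks and recall a variational description of the filter. For a symmetric matrix $M$ we write $M[\xi]:=\xi^TM\xi$. The symbol $\preceq$ denotes the positive semidefinite order, and $\|\cdot\|$ is the operator norm.

\subsection{Persistent Estimation Tasks}

The field is a vector $x(t)\in\real^m$, whose entries may be values at points of interest or coefficients of basis functions. It evolves as
\[
dx=Ax\,dt+W^{1/2}d\nu_0,\qquad W\succ0.
\]
The closed path is divided into cells $1,\dots,n$, which the robot crosses in cyclic order. In cell $j$ it observes $dy=C_jx\,dt+d\nu$. Here $\nu_0$ and $\nu$ are independent standard Brownian motions. We call $S_j:=C_j^TC_j$ the \emph{information rate} of the cell. A footprint sensor as in~\cite{SSR} corresponds to a diagonal $S_j$ supported on the covered points.

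The error covariance of the Kalman--Bucy filter satisfies
\begin{equation}
\label{eq:riccati}
\dot P=AP+PA^T+W-PS(t)P,\qquad P(0)\succ0,
\end{equation}
where $S(t)=S_j$ while the robot is in cell $j$. Thus the speed matters only through the time taken to cross each cell. The speed limits confine this time to an interval $[a_j,b_j]$ with $0<a_j\le b_j<\infty$, and every value in the interval can be realized. We define
\[
\kappa:=\max_j\frac{b_j}{a_j},\qquad K:=\frac{1+\kappa}{2\sqrt\kappa}.
\]
The limits may vary along the path. If they are constant, then $\kappa=\vmax/\vmin$.

\begin{definition}[Estimation Tasks]
An estimation task consists of $A$, $W$, the triples $(S_j,a_j,b_j)$, and an error measure $f(P)$, which is one of $\max_iP_{ii}$, $\lambda_{\max}(P)$ and $\tr P$. A \emph{trajectory} assigns a crossing time $\tau_j^k\in[a_j,b_j]$ to each cell $j$ in each cycle $k$. Its cost is
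\[
\HH:=\limsup_{t\to\infty}f\big(P(t)\big).
\]
A \emph{periodic position-feedback controller} is a trajectory in which $\tau_j^k$ does not depend on $k$.
\end{definition}

On positive semidefinite matrices, each $f$ is monotone, convex and positively homogeneous, and satisfies $\|P\|/m\le f(P)\le m\|P\|$. Let $\HH^*$ be the infimum of $\HH$ over all trajectories. Every controller generates a trajectory, so $\HH^*$ also bounds controllers that use time, memory or measurements.

\begin{problem}[Minimizing the Peak Error]
Given an estimation task, compute a controller whose cost is as close as possible to $\HH^*$.
\end{problem}

We need one assumption on the field. Write $|e|_*^2:=W^{-1}[e]$.

\begin{assumption}[Bounded Irreversibility]
\label{ass:rev}
There are a symmetric matrix $\Gamma\succeq0$ and a number $\eta\in[0,1)$ such that
\[
|(A+W\Gamma)\xi|_*\le\eta\,|A\xi|_*\qquad\text{for all }\xi\in\real^m.
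\]
\end{assumption}

We call the field \emph{reversible} if this holds with $\eta=0$, that is, if $A=-W\Gamma$. Reversible fields include random walks ($A=0$) and separable fields with exponential time correlation ($A$ a negative multiple of $I$), in both cases with any $W\succ 0$. They also include diffusion on a graph driven by spatially white noise.

Every Hurwitz matrix $A$ satisfies the assumption for some $\eta<1$. Indeed, let $\Gamma_0\succ0$ solve $\Gamma_0A+A^T\Gamma_0=-A^TW^{-1}A$. Then
\[
|(A+sW\Gamma_0)\xi|_*^2=(1-s)|A\xi|_*^2+s^2W[\Gamma_0\xi],
\]
which is at most $(1-s/2)|A\xi|_*^2$ for small $s>0$, because $A$ is invertible.

\subsection{The Action Formula}

The information matrix $Y:=P^{-1}$ satisfies
\begin{equation}
\label{eq:info}
\dot Y=-YA-A^TY-YWY+S(t).
\end{equation}
A symmetric matrix function that satisfies~\eqref{eq:info} with $\preceq$ in place of equality is a \emph{subsolution}. The \emph{action} of a piecewise smooth curve $\psi:[s,t]\to\real^m$ is
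\[
\act(\psi):=\int_s^t\Big(|\dot\psi-A\psi|_*^2+S[\psi]\Big).
\]
A curve of small action is a change in the field that is both likely to occur and hard to detect. The next lemma collects standard facts, with proofs for completeness.

\begin{lemma}[Action Formula]
\label{lem:action}
Along any trajectory the following hold.
\begin{enumerate}
\item[(i)] For $s<t$, we have $Y(t)[\xi]=\min\{Y(s)[\psi(s)]+\act(\psi):\psi(t)=\xi\}$.
\item[(ii)] If $\tilde Y$ is a subsolution and $\tilde Y(s)\preceq Y(s)$, then $\tilde Y(t)\preceq Y(t)$ for all $t\ge s$.
\item[(iii)] For $t\ge1$ we have $Y(t)\preceq\bar yI$, where $\bar y:=\|W^{-1}\|(1+\|A\|)^2+\max_j\|S_j\|$.
\item[(iv)] The cost does not depend on the time at which~\eqref{eq:riccati} is started, or on its positive definite initial value.
\end{enumerate}
\end{lemma}

\begin{proof}
From~\eqref{eq:info}, every curve satisfies
\[
\frac{d}{dt}Y[\psi]=|\dot\psi-A\psi|_*^2+S[\psi]-|\dot\psi-A\psi-WY\psi|_*^2 .
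\]
Integrating gives (i), with the minimum attained when $\dot\psi=(A+WY)\psi$. For a subsolution the same identity holds with $\le$, and integrating it along the minimizer in (i) gives (ii). For (iii), use the curve that goes linearly from $0$ to $\xi$ on $[t-1,t]$.

For (iv), let $Y_1$ and $Y_2$ be solutions, both defined from time $s$, and suppose $Y_1$ has finite cost. Then $W\succeq\lambda Y_1^{-1}$ at all times for some $\lambda>0$, so $Y_1WY_1\succeq\lambda Y_1$. Choose $\rho(s)\in(0,1)$ with $\rho(s)Y_1(s)\preceq Y_2(s)$, and let $\dot\rho=\lambda\rho(1-\rho)$. Since $\dot\rho Y_1\preceq\rho(1-\rho)Y_1WY_1$, the function $\rho Y_1$ is a subsolution. Hence $Y_2\succeq\rho Y_1$. As $\rho\to1$, the cost of $Y_2$ is at most that of $Y_1$. Exchanging their roles gives equality.
\end{proof}

Let $D_j(\tau)[\zeta,\xi]$ be the least action of a curve from $\zeta$ to $\xi$ of duration $\tau$, with $S=S_j$. This is a quadratic form in $(\zeta,\xi)$, and we identify it with a positive semidefinite matrix of order $2m$. If the robot enters cell $j$ at time $s$ and stays there until at least time $s+\tau$, then Lemma~\ref{lem:action}(i) reads
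\begin{equation}
\label{eq:cell}
Y(s+\tau)[\xi]=\min_\zeta\Big(Y(s)[\zeta]+D_j(\tau)[\zeta,\xi]\Big).
\end{equation}

\section{Single Robot Speed Controllers: Relaxation and Rounding}
\label{sec:single}

The main result of this section is Theorem~\ref{thm:main}. We first show how a random crossing time can be replaced by a fixed one. We then write a semidefinite program over distributions of crossing times and round its solution. Assumption~\ref{ass:rev} is in force throughout the section.

\subsection{Replacing a Distribution of Speeds by One Speed}

For $g\ge1$ and symmetric $Y$, define
\[
\Lambda(g):=\frac{g-\eta}{1-\eta},\qquad R_g(Y):=\Gamma+\frac{Y-\Gamma}{\Lambda(g)} .
\]
Since $\Lambda(g)\ge1$ and $\Gamma\succeq0$, we have
\begin{equation}
\label{eq:R}
R_g(Y)\succeq Y/\Lambda(g).
\end{equation}

\begin{lemma}[Time Change]
\label{lem:change}
Let $\tau$ be a positive random variable, and let $\sigma>0$ and $g\ge1$ satisfy
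\[
\E\,\tau\le g\sigma,\qquad \E\,\tau^{-1}\le g\sigma^{-1}.
\]
Suppose that symmetric matrices $Y$ and $Y'$ satisfy $Y'[\xi]\le Y[\zeta]+\E\,D_j(\tau)[\zeta,\xi]$ for all $\zeta,\xi$. Then
\[
R_g(Y')[\xi]\le R_g(Y)[\zeta]+D_j(\sigma)[\zeta,\xi]\qquad\text{for all }\zeta,\xi .
\]
\end{lemma}

The same map $R_g$ appears on both sides of the conclusion. For this reason the loss $\Lambda(g)$ is paid only once, however many cells and cycles are chained together.

\begin{proof}
Put $J:=A+W\Gamma$. Every curve satisfies
\begin{equation}
\label{eq:expand}
|\dot\psi-A\psi|_*^2=|\dot\psi|_*^2+|A\psi|_*^2-2\dot\psi^TW^{-1}J\psi+\frac{d}{dt}\Gamma[\psi].
\end{equation}
Fix $\zeta,\xi$ and put $\Delta:=\Gamma[\xi]-\Gamma[\zeta]$. Write the minimizing curve for $D_j(\sigma)[\zeta,\xi]$ as $\chi(t/\sigma)$, with $\chi$ defined on $[0,1]$, and set
\[
E_1:=\int_0^1|\chi'|_*^2,\qquad E_2:=\int_0^1\big(|A\chi|_*^2+S_j[\chi]\big),\qquad E_3:=-2\int_0^1\chi'^TW^{-1}J\chi .
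\]
By~\eqref{eq:expand}, the curve $\chi(t/\tau)$ has action $E_1/\tau+\tau E_2+E_3+\Delta$. With $U:=E_1/\sigma+\sigma E_2$, it follows that
\[
D_j(\sigma)[\zeta,\xi]-\Delta=U+E_3,\qquad \E\,D_j(\tau)[\zeta,\xi]-\Delta\le gU+E_3 .
\]
Assumption~\ref{ass:rev} gives $|E_3|\le2\eta\sqrt{E_1E_2}\le\eta U$. Hence $U\le(U+E_3)/(1-\eta)$, and
\[
gU+E_3=(U+E_3)+(g-1)U\le\Lambda(g)(U+E_3).
\]
Combining this with the hypothesis, we obtain
\[
(Y'-\Gamma)[\xi]\le(Y-\Gamma)[\zeta]+\Lambda(g)\big(D_j(\sigma)[\zeta,\xi]-\Delta\big).
\]
Dividing by $\Lambda(g)$ and adding $\Gamma[\xi]$ completes the proof.
\end{proof}

\subsection{A Lower Bound for All Trajectories}

Fix an accuracy $\delta\in(0,1)$. The candidate crossing times for cell $j$ are
\[
T_j:=\{a_j(1+\delta)^i:i=0,1,2,\dots\}\cap[a_j,b_j].
\]
The error may peak in the interior of a cell, so we also need checkpoints there. Put $L:=m^2(2\|A\|+\bar y\|W\|)$. Let $\Phi$ consist of the fractions $1,(1+\delta)^{-1},(1+\delta)^{-2},\dots,\phi_0$, where $\phi_0$ is the first term of this sequence with $\phi_0L\max_jb_j\le\delta$.

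The variables of our program are a bound $B$, a probability distribution $\mu_j$ on each $T_j$, and symmetric matrices $X_{j,\phi}$ and $Y_{j,\phi}$. We write $Y_{0,1}:=Y_{n,1}$. The program is
\begin{equation}
\label{eq:sdp}
\begin{aligned}
\text{minimize}\quad&B\\
\text{subject to}\quad&
\begin{pmatrix}Y_{j-1,1}&0\\0&-Y_{j,\phi}\end{pmatrix}+\sum_{\tau\in T_j}\mu_j(\tau)D_j(\phi\tau)\succeq0,\\
&\begin{pmatrix}X_{j,\phi}&I\\I&Y_{j,\phi}\end{pmatrix}\succeq0,\qquad f(X_{j,\phi})\le B,
\qquad\forall\;j\in\{1,\dots,n\},\ \phi\in\Phi .
\end{aligned}
\end{equation}
For each choice of $f$ this is a semidefinite program. The constraints in the last line can be met exactly when $Y_{j,\phi}\succ0$ and $f(Y_{j,\phi}^{-1})\le B$. For fixed $B$, such matrices form a closed convex set. Let $B^*$ be the value of the program.

\begin{lemma}[Relaxation]
\label{lem:relax}
We have $B^*\le\Lambda(1+\delta)\,\HH^*$.
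\end{lemma}

\begin{proof}
Take a trajectory whose cost is less than a finite number $h$. Let $Y^k_{j,\phi}$ be the information matrix in cycle $k$, at time $\phi\tau^k_j$ after the robot enters cell $j$. Put $Y^k_{0,1}:=Y^{k-1}_{n,1}$. After discarding finitely many cycles, all these matrices satisfy $f(Y^{-1})\le h$ and $Y\preceq\bar yI$. By~\eqref{eq:cell},
\[
Y^k_{j,\phi}[\xi]\le Y^k_{j-1,1}[\zeta]+D_j(\phi\tau_j^k)[\zeta,\xi]\qquad\text{for all }\zeta,\xi .
\]
Choose $\sigma_j^k\in T_j$ with $\sigma^k_j\le\tau^k_j\le(1+\delta)\sigma^k_j$, and put $\hat Y^k_{j,\phi}:=R_{1+\delta}(Y^k_{j,\phi})$. Lemma~\ref{lem:change}, applied to the constant $\phi\tau_j^k$, gives
\[
\hat Y^k_{j,\phi}[\xi]\le\hat Y^k_{j-1,1}[\zeta]+D_j(\phi\sigma_j^k)[\zeta,\xi].
\]
By~\eqref{eq:R}, each of the new matrices satisfies $f(\hat Y^{-1})\le\Lambda(1+\delta)h$.

Now average these inequalities over the first $M$ cycles. Let $M\to\infty$ along a subsequence on which the averaged matrices and the empirical distributions of the $\sigma_j^k$ converge. The averages of $\hat Y^k_{0,1}$ and $\hat Y^k_{n,1}$ differ by $O(1/M)$, so they have the same limit. By convexity, the limits give a feasible point of~\eqref{eq:sdp} with $B=\Lambda(1+\delta)h$.
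\end{proof}

\subsection{Synthesis of the Controller}

Given a feasible point of~\eqref{eq:sdp}, we let the robot cross cell $j$, in every cycle, in time
\begin{equation}
\label{eq:round}
\hat\tau_j:=\sqrt{\frac{\E_{\mu_j}\tau}{\E_{\mu_j}\tau^{-1}}}.
\end{equation}
This is the geometric mean of the arithmetic and harmonic means of $\mu_j$, so it lies in $[a_j,b_j]$.

\begin{lemma}[Rounding]
\label{lem:round}
The controller~\eqref{eq:round} has cost at most $e^\delta\Lambda\big((1+\delta)K\big)B$.
\end{lemma}

\begin{proof}
For $\tau\in[a_j,b_j]$ we have $\tau+a_jb_j/\tau\le a_j+b_j$. Taking expectations and applying the inequality of arithmetic and geometric means gives the Kantorovich inequality
\begin{equation}
\label{eq:kant}
\frac{\E_{\mu_j}\tau}{\hat\tau_j}=\hat\tau_j\,\E_{\mu_j}\tau^{-1}=\sqrt{\E_{\mu_j}\tau\;\E_{\mu_j}\tau^{-1}}\le\frac{a_j+b_j}{2\sqrt{a_jb_j}}\le K .
\end{equation}

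Put $g:=(1+\delta)K$. By Lemma~\ref{lem:action}(iv), we may start the filter at the entrance of cell~$1$ with $Y=R_g(Y_{0,1})$. Suppose that the robot enters cell $j$ at time $s$ with $Y(s)\succeq R_g(Y_{j-1,1})$. Let $\sigma\in[\phi_0\hat\tau_j,\hat\tau_j]$, and choose $\phi\in\Phi$ with $\phi\hat\tau_j\le\sigma<(1+\delta)\phi\hat\tau_j$. If $\tau$ has distribution $\mu_j$, then~\eqref{eq:kant} gives
\[
\E\,\phi\tau\le g\sigma,\qquad \E\,(\phi\tau)^{-1}\le g\sigma^{-1}.
\]
The first constraint of~\eqref{eq:sdp} is the remaining hypothesis of Lemma~\ref{lem:change}. That lemma and~\eqref{eq:cell} yield
\[
Y(s+\sigma)\succeq R_g(Y_{j,\phi}).
\]
For $\sigma=\hat\tau_j$ we have $\phi=1$, so our supposition holds for the next cell. By induction it holds for every cell in every cycle. Using~\eqref{eq:R}, we conclude that $f(P)\le\Lambda(g)B$ at all the times considered, including the entrance times.

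It remains to treat $0<\sigma<\phi_0\hat\tau_j$. After time $1$ we have $\|P\|\ge1/\bar y$, and therefore
\[
\dot P\preceq(2\|A\|\|P\|+\|W\|)I\preceq(L/m)f(P)\,I.
\]
Since $f(I)\le m$, we get $f(P(s+\sigma))\le f(P(s))+L\int_s^{s+\sigma}f(P)$. Gronwall's inequality and $L\sigma\le\delta$ give $f(P(s+\sigma))\le e^\delta\Lambda(g)B$.
\end{proof}

Combining the two lemmas gives the following result.

\begin{theorem}[Near-Optimal Speed Controller]
\label{thm:main}
Consider a single robot estimation task with rational data that satisfies Assumption~\ref{ass:rev} with a given rational $\eta<1$. Let $\epsilon\in(0,1)$. In time polynomial in the input length, $1/\epsilon$ and $1/(1-\eta)$, one can decide whether $\HH^*$ is finite and, if so, compute a periodic position-feedback controller with
\[
\HH\le(1+\epsilon)\,\frac{K-\eta}{1-\eta}\,\HH^* .
\]
In particular, $\HH\le(1+\epsilon)K\,\HH^*$ for every reversible field.
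\end{theorem}

\begin{proof}
We have $\Lambda((1+\delta)K)\le\Lambda(1+\delta)\Lambda(K)$ and $\Lambda(1+\delta)=1+\delta/(1-\eta)$. By Lemmas~\ref{lem:relax} and~\ref{lem:round}, rounding a feasible point with $B\le(1+\delta)B^*$ gives
\[
\HH\le e^{4\delta/(1-\eta)}\Lambda(K)\,\HH^*.
\]
The Appendix tests finiteness and performs the computation in polynomial time, at the price of a further factor $e^{O(\delta/(1-\eta))}$. We take $\delta$ to be a small constant multiple of $\epsilon(1-\eta)$.
\end{proof}

The program has $O(n|\Phi|)$ matrix constraints of order at most $2m$, and $n|\Phi|m(m+1)+\sum_j|T_j|+1$ variables. The sizes of $\Phi$ and $T_j$ are $1/\delta$ times a logarithmic factor. The matrix $\Gamma$ is used only in the analysis. Note also that Lemma~\ref{lem:relax} gives a lower bound for each individual task, which may certify a better ratio than the worst case.

\begin{remark}[Position Feedback and Constant Speed]
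It is shown in~\cite{SSR} that position feedback suffices for stability of the accumulation function. Letting $\delta\to0$ above gives a quantitative counterpart for reversible fields: the infimum of the cost over position-feedback controllers is at most $K\HH^*$. For comparison, Lemma~\ref{lem:change} with $g=\sqrt\kappa$, applied along any trajectory, shows that the fixed crossing times $\sqrt{a_jb_j}$ achieve the factor $\sqrt\kappa$ in such fields. For $\kappa=2$ these two guarantees are about $6\%$ and $41\%$ above the optimum.
\end{remark}

\section{Single Robot Speed Controllers: Sharpness of the Ratio}
\label{sec:hard}

In this section we show that the factor $K$ cannot be improved in polynomial time unless $\mathrm{P}=\mathrm{NP}$. We use the following published result.

\begin{theorem}[Austrin, Guruswami and H{\aa}stad~\cite{AGH}]
\label{thm:agh}
Fix an integer $r\ge1$ and let $w:=2r+1$. Given a CNF formula with $w$ literals in each clause, it is NP-hard to distinguish between the following cases.
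\begin{enumerate}
\item[(Y)] Some assignment makes at least $r$ literals true in every clause.
\item[(N)] The formula is unsatisfiable.
\end{enumerate}
\end{theorem}

We may assume that the variables in each clause are distinct. To arrange this, replace each variable by $2w-1$ copies, and each clause by all of its versions on $w$ distinct copies. Case (Y) is preserved by giving the copies equal values. Case (N) is preserved by taking the majority value, which at least $w$ copies share.

\subsection{Construction of the Task}

Each clause will have its own affine field, with a level $\alpha$ and a slope $\beta$. Each literal supplies information about the slope. A positive literal supplies more when the robot is slow, and a negative literal supplies more when it is fast. Later in the cycle, the sensor reads the field farther and farther from the origin. This magnifies the error in the slope into a large error in the level.

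Fix a rational $\kappa>1$ and let the speed range be $[1/\kappa,1]$. A cell of length $\ell$ then has crossing times in $[\ell,\kappa\ell]$. Given a formula, let $N$ be an integer that is at least the number of variables, the number of clauses, and a sufficiently large constant. Constants in $O(\cdot)$ depend only on $\kappa$ and $r$.

\textbf{Field:} For each clause $c$ there is a Brownian motion $\alpha_c$ with variance rate $1$ and a Brownian motion $\beta_c$ with variance rate $N^{-7}$. They are all independent, so $A=0$ and $W$ is diagonal.

\textbf{Path:} A cycle has three parts.
\begin{enumerate}
\item A \emph{waiting cell} of length $N^8$.
\item For each variable $i$, a \emph{test cell} of length $1$ followed by a spacer cell of length $1$.
\item For each clause $c$, a \emph{ramp}. It consists of $N^2$ \emph{gap cells} of length $N^3$, each followed by a spacer cell of length $1$, and then one \emph{closing cell} of length $1$.
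\end{enumerate}
Parts 2 and 3 together take time $O(N^6)$. Thus an increment of $\beta_c$ within these parts has variance $O(1/N)$, while an increment over a whole cycle has variance $O(N)$.

\textbf{Sensors:} The \emph{blind cells} of clause $c$ are the test cells of the variables negated in $c$, and the gap cells of the ramp of $c$. The \emph{offset} $h_c$ is $0$ in the waiting cell and increases by one after each blind cell of $c$. From the closing cell of the ramp of $c$ onward, it is $0$ again. Hence $h_c\le N^2+w$ everywhere, and $h_c\le w$ outside this ramp. Each clause has two sensor channels, and all channel noises are independent.
\begin{itemize}
\item The \emph{strong channel} is $dy=N(\alpha_c+h_c\beta_c)\,dt+d\nu$. It is active everywhere except in the blind cells of $c$.
\item The \emph{weak channel} is $dy=\kappa^{-1/2}\beta_c\,dt+d\nu$. It is active only in the test cells of the variables that occur positively in $c$.
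\end{itemize}
The information rates are rational, and the task has size polynomial in $N$.

\subsection{Analysis of the Task}

In a given cycle, let $u_i\in[1,\kappa]$ be the crossing time of test cell $i$. The \emph{assignment of the cycle} makes variable $i$ true if and only if $u_i>\sqrt\kappa$.

\begin{lemma}[Violated Clause]
\label{lem:no}
If the assignment of a cycle violates a clause, then at some time in that cycle
\[
f(P)\ge\frac{N^4}{w/\sqrt\kappa+2/N}.
\]
\end{lemma}

\begin{proof}
Let $c$ be the violated clause, and let $t$ be the time at which the robot enters the closing cell of its ramp. We define a curve $\psi$ from the start of the cycle to time $t$, with only two nonzero coordinates. The coordinate $\beta_c$ rises linearly from $0$ to $1$ in the waiting cell and then stays at $1$. The coordinate $\alpha_c$ equals $-h_c$ outside the blind cells of $c$, and falls linearly by one across each blind cell.

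The curve starts at zero. It satisfies $\alpha_c+h_c\beta_c=0$ whenever the strong channel is active, so this channel contributes no action. The waiting cell contributes at most $N^7/N^8$, and the gap cells together contribute at most $N^2/N^3$. A negated variable contributes $1/u_i$, and a positive variable contributes $u_i/\kappa$. Since every literal of $c$ is false, each of these $w$ terms is at most $1/\sqrt\kappa$.

With $\xi:=\psi(t)$, Lemma~\ref{lem:action}(i) now gives $Y(t)[\xi]\le w/\sqrt\kappa+2/N$. If $e$ is the unit vector of the coordinate $\alpha_c$, then $|e^T\xi|\ge N^2$. The result follows from $(e^T\xi)^2\le P[e]\,Y[\xi]$ and $P[e]\le f(P)$.
\end{proof}

\begin{lemma}[Many True Literals]
\label{lem:yes}
In case (Y), some periodic position-feedback controller has
\[
\HH\le\frac{N^4}{r(1+1/\kappa)}+O(N^{7/2}).
\]
\end{lemma}

\begin{proof}
Take an assignment as in (Y). Set $u_i=\kappa$ for true variables and $u_i=1$ for false ones, and cross the other cells at any fixed admissible speed. The Kalman--Bucy filter minimizes the mean square error of every coordinate, so it suffices to exhibit good causal estimates. Below, ``error'' means root mean square error, which obeys the triangle inequality. We fix a clause $c$, drop its subscript, and ignore the first cycle.

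A \emph{reading} is the integral of the strong channel over an interval of length $1/N$ within one cell that is not blind. It estimates $\alpha+h\beta$ at either end of the interval with mean square error at most $1/N+(1+h^2N^{-7})/N=O(1/N)$.

We first estimate the slope at the time $t_0$ when part 2 ends. For a negated variable $i$, subtract the reading just before its test cell from the reading just after it. The two offsets differ by one and are at most $w$. The result is therefore $\beta(t_0)$, plus the increment of $\alpha$ across the cell, plus an error $O(N^{-1/2})$. The increment has variance $u_i$. For a positive variable $i$, average the weak channel over its test cell and rescale. The result is $\beta(t_0)$, plus sensor noise of variance $\kappa/u_i$, plus an error $O(N^{-1/2})$.

The leading noise terms of these $w$ estimates are independent. Each has variance $1$ if its literal is true and $\kappa$ if it is false. Their reciprocal variances thus sum to at least $r(1+1/\kappa)$. Weighting the estimates by reciprocal variance gives an estimate of $\beta(t_0)$ with error at most
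\[
e_0+O(N^{-1/2}),\qquad e_0:=\big(r(1+1/\kappa)\big)^{-1/2}.
\]
The same bound holds when it is used to estimate $\beta$ at any time in part 3 of that cycle. At every other time, the most recent such estimate has error $O(N^{1/2})$.

We next estimate the level at a time $t$. Let $s\le t$ be the latest time at which a reading can end, and let $h$ be the offset of that reading. Blind cells are never adjacent, so $t-s=O(N^3)$. From
\[
\alpha(t)=\big(\alpha(t)-\alpha(s)\big)+\big(\alpha(s)+h\beta(s)\big)-h\beta(s),
\]
we can estimate $\alpha(t)$ with error at most $\sqrt{t-s}+O(N^{-1/2})$ plus $h$ times the error in $\beta(s)$. If $h\le w$, the last term is $O(N^{1/2})$. If $h>w$, then $s$ lies in part 3 and $h\le N^2+w$. In both cases the total error is at most $N^2e_0+O(N^{3/2})$. Moreover, if the robot is outside the ramp of $c$ at time $t$, then $h\le w$ and $t-s=O(1)$, so the error is only $O(N^{1/2})$.

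The robot is on at most one ramp at a time. Summing over all clauses gives
\begin{equation}
\label{eq:yes}
f(P(t))\le\tr P(t)\le\big(N^2e_0+O(N^{3/2})\big)^2+O(N^2),
\end{equation}
which proves the lemma.
\end{proof}

\begin{theorem}[Sharpness of the Ratio]
\label{thm:hard}
Fix a rational $\kappa>1$, a number $\epsilon\in(0,K-1)$, and one of the three error measures. Consider single robot tasks with $A=0$, diagonal $W$, and constant speed limits of ratio $\kappa$. Given such a task and a rational $B$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(i)] some periodic position-feedback controller has cost at most $B$;
\item[(ii)] $\HH^*>(K-\epsilon)B$.
\end{enumerate}
Moreover, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always returns a periodic position-feedback controller of cost at most $(K-\epsilon)\HH^*$.
\end{theorem}

\begin{proof}
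In case (N), Lemma~\ref{lem:no} applies to every cycle of every trajectory. The ratio of its bound to the bound of Lemma~\ref{lem:yes} is
\[
\big(1-O(N^{-1/2})\big)\frac{r(1+1/\kappa)\sqrt\kappa}{2r+1}=\big(1-O(N^{-1/2})\big)\frac{2r}{2r+1}\,K .
\]
Choose $r$, and then a rational $\epsilon'>0$, so that $2rK/(2r+1)>(1+\epsilon')(K-\epsilon)$. Set $B:=(1+\epsilon')N^4/(r(1+1/\kappa))$. Once $N$ exceeds a constant, case (Y) gives (i) and case (N) gives (ii). The first claim now follows from Theorem~\ref{thm:agh}.

For the second claim, in case (Y) the returned controller would have cost at most $(K-\epsilon)B$, which is below the bound of Lemma~\ref{lem:no}. Its assignment would therefore satisfy the formula. Checking this assignment would distinguish (Y) from (N).
\end{proof}

\section{Multi-Robot Speed Controllers}
\label{sec:multi}

We now give each of several robots its own path, sensors and speed limits. Their measurements are fused in one filter, so $S(t)$ is the sum of their information rates. A team trajectory specifies the starting positions and the crossing times of all the robots. Lemma~\ref{lem:action} still holds, with the largest total information rate in the definition of $\bar y$.

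\subsection{Correlated Measurements}

A team that follows a prescribed closed path in its joint configuration space, such as a formation, acts as a single robot. Theorem~\ref{thm:main} then applies to the rate of progress along that path. The situation changes when the relative timing of the robots is also to be chosen.

\begin{theorem}[Two Robots]
\label{thm:two}
Fix a rational $\kappa>1$ and one of the three error measures. For two robots with constant speed limits of ratio $\kappa$, it is NP-hard to approximate $\HH^*$ within any constant factor, even if $A=0$ and $W$ is diagonal.
\end{theorem}

The idea is that a literal now supplies information only when the two robots take their measurements at nearly the same time.

\begin{proof}
We reduce from 3-SAT, which is the case $r=1$ above. Put $d:=\lceil\kappa\rceil+2$, and let $\ell$ be a sufficiently large constant depending on $\kappa$.

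Robot~1 has the path and sensors of Section~\ref{sec:hard}, with three changes. The spacers in part 2 have length $\ell$. The weak channels are removed. The test cells are no longer blind, so $h_c=0$ outside the ramp of $c$. For each clause $c$ and each variable $i$ in it, we add to the field an independent Brownian motion $z_{ci}$ with variance rate $N^{-7}$. In test cell $i$, robot~1 also observes $N^5(z_{ci}+N^{-4}\beta_c)$ with unit noise.

Robot~2 has a path of the same length. For each variable $i$ it has two marked cells of length $1$, labeled true and false. They lie at arc length $d$ before and $d$ after the position that test cell $i$ has on the first path. Robot~2 observes $N^5z_{ci}$ with unit noise in the marked cell whose label satisfies the literal of $i$ in $c$. It observes nothing else.

Suppose that the formula has a satisfying assignment. Let robot~1 move with constant reciprocal speed $(1+\kappa)/2$. Let robot~2 cross the marked cell labeled with the value of $i$ exactly while robot~1 crosses test cell $i$. Between consecutive such crossings, robot~1 travels a distance of at least $\ell$, and the distance for robot~2 differs from this by at most $2d$. For large $\ell$ the schedule therefore respects the speed limits.

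For a true literal of $c$, the difference of the two simultaneous observations is $N\beta_c$ plus white noise of intensity $2$. It estimates $\beta_c(t_0)$ with error $O(N^{-1/2})$. The rest of the proof of Lemma~\ref{lem:yes} thus applies with $e_0=0$. Robot~2 measures each $z_{ci}$ once per cycle, so these coordinates add only $O(N^2)$ to the trace. By~\eqref{eq:yes}, the cost is $O(N^3)$.

Suppose instead that the formula is unsatisfiable. Take any team trajectory and any complete cycle of robot~1. Let $I_i$ be the time interval that it spends in test cell $i$, extended by $1$ at both ends. This interval has length at most $\kappa+2$. Robot~2 needs time at least $2d-1>\kappa+2$ to travel from either marked cell of $i$ to the other, so it visits at most one of them during $I_i$. Give variable $i$ the label of that cell, or any value if there is none.

This assignment violates some clause $c$. For each variable $i$ in $c$, robot~2 then does not measure $z_{ci}$ during $I_i$. Use the curve of Lemma~\ref{lem:no}, with the present blind cells and offsets. In addition, let $z_{ci}$ equal $-N^{-4}$ while robot~1 is in test cell $i$, vanish outside $I_i$, and vary linearly in between. Every active channel vanishes on this curve. The three new coordinates contribute action $6N^{-8}N^7=6/N$, so the total action is at most $8/N$. As before, $f(P)\ge N^5/8$ at some time in the cycle.

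The optimal costs in the two cases differ by a factor $\Omega(N^2)$, which exceeds any given constant for large $N$.
\end{proof}

\subsection{Independent Points and the Accumulation Model}

Both reductions use measurements that couple different coordinates. We end by showing that without such coupling the accumulation model is a good substitute for the filter.

Let $A=0$, $W=\diag(p_q)$ and $S(t)=\diag(s_q(t))$. For $B>0$, let $Z_q$ be the accumulation function of~\cite{SSR} with production rate $p_q$ and consumption rate $B^2s_q(t)$. That is, $Z_q(0)=0$ and $\dot Z_q=p_q-B^2s_q$, with the right side replaced by its positive part when $Z_q=0$. Define
\[
\mathcal{Z}(B):=\limsup_{t\to\infty}\max_qZ_q(t),\qquad B_0:=\inf\{B>0:\mathcal{Z}(B)\le B\}.
\]

\begin{proposition}[Independent Random Walks]
\label{prop:dust}
In this setting, every trajectory of any number of robots satisfies $B_0\le\HH\le2B_0$.
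\end{proposition}

\begin{proof}
Start from $P(0)=BI$. Then $P$ stays diagonal, and $\dot P_q=p_q-s_qP_q^2$. Whenever $P_q>B+Z_q$, we have $\dot P_q\le p_q-B^2s_q\le\dot Z_q$. Hence $P_q\le B+Z_q$ at all times. This gives $\HH\le B+\mathcal{Z}(B)$, and so $\HH\le2B_0$.

Conversely, let $\HH<h<B$, so that eventually $P_q\le h$. Since $P_q$ is bounded and $p_q>0$, we must have $\int_0^\infty s_q=\infty$. At large times with $Z_q>P_q$, we have $\dot Z_q-\dot P_q\le-(B^2-h^2)s_q$. Therefore $Z_q\le P_q$ from some time on, and $\mathcal{Z}(B)\le h<B$. It follows that $B_0\le\HH$.
\end{proof}

\section{Conclusions, Extensions, and Open Problems}
\label{sec:concl}

We have shown that speed control on a fixed path admits infinite horizon guarantees for the Kalman filter itself. For one robot in a reversible field, a semidefinite program comes arbitrarily close to the factor $K$, and a smaller constant factor is NP-hard to achieve. For two independently controlled robots, every constant factor is NP-hard to achieve. The results are analytical, and we have not tested the controller in simulation. Several questions remain.

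\begin{itemize}
\item \textbf{Reversible vs. Irreversible Fields.} We do not know whether the dependence on $\eta$ in Theorem~\ref{thm:main} is the best possible. This matters for fields carried by a strong current.

\item \textbf{General vs. Geometric Sensors.} Our reductions use specially designed sensor matrices. A disk footprint in a spatially stationary field may allow a better ratio, or a constant ratio for teams.

\item \textbf{Peak vs. Average Error.} A time-averaged cost weights each cell by its crossing time, and rounding changes these weights. We do not know the sharp ratio for that cost.

\item \textbf{Speed vs. Path.} Our rounding relies on all trajectories visiting the cells in the same order. Choosing the path will require a different argument.
\end{itemize}

\appendix[Computation in Finite Precision]

Here we complete the proof of Theorem~\ref{thm:main}. Call a positive number \emph{moderate} if the absolute value of its logarithm is bounded by a polynomial in the input length and $1/\delta$. Norms and eigenvalues in the definitions of our constants may be replaced by rational bounds of moderate size.

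\textbf{Finiteness of the cost:} Let $G_j:=A^TW^{-1}A+S_j$ and $G:=\sum_jG_j$. If $G\xi=0$ for some $\xi\ne0$, then the curve $\psi(s)=(s/t)\xi$ shows that $Y(t)[\xi]\le|\xi|_*^2/t$. In this case every trajectory has infinite cost.

Suppose instead that $G\succ0$. Start any trajectory from $Y(0)=\Gamma+I$. Put $b:=\sum_jb_j$, let $t\ge2b$, and let $\psi$ be the minimizer in Lemma~\ref{lem:action}(i) on $[0,t]$. By~\eqref{eq:expand} and Assumption~\ref{ass:rev},
\[
Y(t)[\xi]\ge(1-\eta)U,\qquad U:=\int_0^t\big(|\dot\psi|_*^2+|A\psi|_*^2+S[\psi]\big).
\]
On $[t-2b,t]$, the Cauchy--Schwarz inequality gives $|\psi-\xi|^2\le2b\|W\|U$. This interval contains a full crossing of each cell. Averaging $G_j[\xi]\le2G_j[\psi]+2G_j[\psi-\xi]$ over that crossing gives
\[
G_j[\xi]\le\big(2/a_j+4b\|G_j\|\|W\|\big)U .
\]
Summing over $j$, we find that $Y(t)\succeq y_0I$ for all $t\ge2b$, where $y_0$ is moderate, computable, and independent of the trajectory. Thus $\HH^*$ is finite if and only if $G\succ0$.

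\textbf{Making the information rates definite:} Replace every $S_j$ by $S_j+s_0I$, with a moderate rational $s_0\le\delta y_0^2\lambda_{\min}(W)$. This can only increase $Y$. If $Y$ is the new information matrix, then $s_0I\preceq\delta YWY$ for $t\ge2b$. It follows that $(1-\delta)Y$ is a subsolution of the original equation from that time on. By Lemma~\ref{lem:action}, the original cost of each trajectory lies between the new cost and $(1-\delta)^{-1}$ times the new cost. We build the program~\eqref{eq:sdp} for the new task.

\textbf{Computing the matrices $D_j$:} The integrand of the action is now at least a moderate multiple of $|\dot\psi|^2+|\psi|^2$. For a curve of duration $\tau$, the squared norm of each endpoint is at most $2(\tau+1/\tau)\int(|\dot\psi|^2+|\psi|^2)$. This bounds $D_j(\tau)$ from below, and linear interpolation bounds it from above. Hence its eigenvalues are moderate whenever $\tau$ is.

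On an interval of length $\tau_0$, write a curve as $\psi_0+e$, where $\psi_0$ is linear and $e$ vanishes at both ends. We have $\int\dot\psi_0^TW^{-1}\dot e=0$. After one integration by parts, the remaining mixed terms in the action involve $e$ but not $\dot e$. Since $\int|e|^2\le\tau_0^2\int|\dot e|^2$, they are at most $2C\tau_0\sqrt{\act(\psi_0)\act(e)}$ in absolute value, with $C$ moderate and independent of $\tau_0$. Therefore
\[
\act(\psi_0+e)\ge(1-C^2\tau_0^2)\act(\psi_0).
\]
So for $\tau_0=2^{-i}\tau$, with $i$ polynomially large, linear interpolation gives a rational approximation of $D_j(\tau_0)$ with relative error much smaller than $\delta$.

We then apply, $i$ times, the identity
\[
D_j(2\sigma)[\zeta,\xi]=\min_\chi\big(D_j(\sigma)[\zeta,\chi]+D_j(\sigma)[\chi,\xi]\big).
\]
This operation is a Schur complement. It is monotone and homogeneous, so it does not increase relative errors in the order $\preceq$. Because all eigenvalues are moderate, we may round to polynomially many bits after each step. After a final scaling we have rational matrices $D'$ with $D\preceq D'\preceq(1+\delta)D$, for each $D=D_j(\phi\tau)$ in~\eqref{eq:sdp}.

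Using $D'$ in place of $D$ does not increase the value of the program. A feasible point for $D'$ becomes feasible for $D$ when each $Y_{j,\phi}$ is divided by $1+\delta$, and each $X_{j,\phi}$ and $B$ are multiplied by $1+\delta$.

\textbf{Solving the program:} Let $d_0$ and $d_1$ be moderate rational numbers with $d_0I\preceq D'\preceq d_1I$ for all these matrices. Every feasible point has $Y_{j,\phi}\preceq d_1I$, and hence $B\ge1/d_1$. The point with uniform $\mu_j$, $Y_{j,\phi}=(d_0/2)I$, $X_{j,\phi}=(4/d_0)I$ and $B=8m/d_0$ is strictly feasible. Add the constraint $B\le16m/d_0$. Within the subspace where each $\mu_j$ sums to one, the feasible set then lies between two balls of moderate radius about this point. Under these conditions the ellipsoid method finds a rational feasible point, within any moderate additive error of the optimum, in polynomial time~\cite{GLS,KV}. In particular it finds one within a factor $1+\delta$.

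Finally, we replace $\hat\tau_j$ by a rational number in $[a_j,b_j]$ within a factor $1+\delta$ of it. This only replaces $K$ by $(1+\delta)K$ in the proof of Lemma~\ref{lem:round}. Each step above loses a factor of at most $e^{O(\delta/(1-\eta))}$, as required. \hfill$\square$

\end{document}
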